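# Improper Active Regression: Below the Oracle Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In misspecified linear regression, the oracle risk of Sabato and Munos is the best leading constant available to an active learner that returns a linear predictor. We ask whether it is still the limit when the learner competes with the best linear predictor but may return any function. It is not, and the gap is unbounded. We determine the exact minimax constant of the expected excess loss for both passive and active learners. For a fixed sampling distribution, the constant is an explicit log-determinant integral, attained by a Cauchy mixture of weighted least squares fits. A stratified algorithm approaches the optimal constants without knowing the noise, with a finite sample guarantee. For data on a high-dimensional sphere, a *passive* improper learner already matches the *active* oracle risk. An active improper learner goes further, and replaces the $L_1$ norm of the noise level by its $L_{2/3}$ quasi-norm.

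## 1 Introduction

A learner for linear regression is judged by how much its squared loss exceeds that of the best linear predictor. With $m$ labels this excess is of order $1/m$, and the benefit of choosing which examples to label lies in the constant. Sabato and Munos (2014) described this benefit for the misspecified model. Suppose the data are whitened, and let $s(x)$ be the root mean squared residual of the best linear predictor at $x$. Passive learning has risk $\rho(1)=\mathbb E[s^2|X|^2]$, whereas sampling in proportion to $s(x)|x|$ gives the *oracle risk* $\rho^\star=\mathbb E^2[s|X|]$. Their algorithm approaches $\rho^\star$, up to a factor depending on the confidence level, by estimating the noise on the strata of a partition.

That algorithm samples differently in different strata, but predicts with the same vector in all of them. Nothing in the excess loss requires this. We therefore ask: **what is the oracle risk of a learner that may return a non-linear predictor?** Such a learner is called improper.

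One might expect no change, since the class is convex, the marginal is known, and the labels may be exactly linear in expectation. We show instead that the optimal constants are
$$\tau(1)=F(s^2)\quad\text{(passive)},\qquad \tau^\star=\inf_\phi F(s^2/\phi)\quad\text{(active)},$$
where $\phi$ ranges over sampling densities and $F$ is the explicit functional in Eq. (3). For $X$ uniform on a sphere, and $\|s\|_\beta=\mathbb E[s^\beta]^{1/\beta}$, the four minimax constants compare as follows.

| | linear output | arbitrary output |
|---|---|---|
| passive | $d\,\Vert s\Vert_2^2$ | at most $d'\,\Vert s\Vert_1^2$ |
| active | $d\,\Vert s\Vert_1^2$ | at most $d'\,\Vert s\Vert_{2/3}^2$ |

Here $d'=d+O(1+\log^2(\rho(1)/\rho^\star))$, and the exponents $1$ and $2/3$ cannot be lowered. If the noise is confined to a symmetric region of small probability $p$, the constants are about $dp$ and $dp^2$ for linear outputs, and $dp^2/4$ and $dp^3/4$ for arbitrary ones.

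Later work on active least squares has concentrated on learners that return a parameter vector. Chen and Price (2019) obtain an expected excess loss of $O(dL_\star/m)$, where $L_\star$ is the optimal linear loss, and show that this order is optimal in the worst case. Dereziński et al. (2022) construct unbiased estimators. Zrnic and Candès (2024) combine variance-driven sampling with model-based control variates. Over the classes studied here, no learner that returns a parameter vector has a constant below $\rho^\star$ (Theorem 6.1). Inverse-variance weighting helps in a well-specified model, but can hurt in a misspecified one (see Long, 2017).

Improper predictors for the squared loss go back to Vovk (2001) and Forster and Warmuth (2002). In that line of work, non-linearity serves to remove assumptions on an unknown marginal (Mourtada et al., 2021), and the bounds do not exploit the noise profile. For the logarithmic loss, leaving the model is known to remove penalties caused by misspecification (Grünwald and Kotłowski, 2010; Mourtada and Gaïffas, 2022). The operator problem solved in Section 3 is a weighted, population version of the one behind the BLUS residuals of Theil (1965). Our lower bound uses a least favorable Gaussian prior, in the manner of Pinsker (1980), and our algorithm keeps the three-stage layout of Sabato and Munos.

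**Outline** Section 2 fixes the notation. Section 3 derives the improper oracle risk, and Section 4 its stratified version. Section 5 gives the algorithm and its finite sample guarantee. Section 6 shows that the resulting constants are minimax, which is our main result (Theorem 6.1). Section 7 compares them with the constants for linear outputs.

## 2 Setting and Preliminaries

Labeled examples $(X,Y)\in\mathbb R^d\times\mathbb R$ follow a distribution $D$ with marginal $D_X$. A passive learner receives $m$ i.i.d. labeled examples. An active learner draws unlabeled examples freely and adaptively requests at most $m$ labels. Both know $D_X$. We use coordinates in which $\mathbb E[XX^\top]=I$, and assume $0<|X|\le R$ almost surely, where $|\cdot|$ is the Euclidean norm. Thus $R^2$ bounds the condition number used by Sabato and Munos.

Let $H=L_2(D_X)$, with norm $\|\cdot\|$. Let $J:\mathbb R^d\to H$ be the isometry that maps $w$ to $x\mapsto x^\top w$. Then $\Pi=JJ^*$ is the projection onto linear functions, and we set $P=I-\Pi$. A bounded function is identified with the operator of multiplication by it. The Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$.

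The loss of a predictor $g$ is $L(g)=\mathbb E[(g(X)-Y)^2]$. The best linear predictor is $w_\star=\mathbb E[XY]$, its loss is $L_\star$, and its residual is $r=Y-X^\top w_\star$. With $f(x)=\mathbb E[Y\mid X=x]$, the excess loss of $g$ is
$$\mathcal E(g):=L(g)-L_\star=\|g-f\|^2-\|Pf\|^2.\tag{1}$$
The *noise profile* of $D$ is $s_D(x)=\mathbb E[r^2\mid X=x]^{1/2}$.

A positive function is *regular* if it is bounded and bounded away from zero. A *weight function* is a regular $\phi$ with $\mathbb E[\phi(X)]=1$. To *sample from $\phi$* is to draw $X$ from $\phi\,dD_X$, by rejection sampling, and request its label. We ignore integer rounding of sample sizes.

We use three standard matrix inequalities.

* **Monotonicity of the square root.** If $0\preceq B\preceq C$, then $B^{1/2}\preceq C^{1/2}$. This also holds for bounded operators.
* **Operator Jensen inequality** (Choi, 1974). Let $\mathcal T$ be a positive linear map from bounded functions to matrices, with $\mathcal T(1)=I$. Then $\mathcal T(g^\beta)\preceq\mathcal T(g)^\beta$ for $g\ge0$ and $0<\beta\le1$.
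* **Lieb–Thirring inequality** (Lieb and Thirring, 1976). For $B,C\succeq0$ and integers $j\ge1$, $\operatorname{tr}[(B^{1/2}CB^{1/2})^j]\le\operatorname{tr}(B^jC^j)$.

## 3 An Oracle Bound for Improper Regression

Let $A$ be a Hilbert–Schmidt operator on $H$ with kernel $a$, so that $(Ag)(x)=\mathbb E[a(x,X)g(X)]$. Call $A$ *safe* if
$$\|g-Ag\|\le\|Pg\|\qquad\text{for all }g\in H.$$
Equivalently, $A\Pi=\Pi$ and $\|I-A\|_{\rm op}\le1$. By Eq. (1), if $A$ is safe then $Af$ predicts at least as well as $w_\star$, however misspecified the model is.

Put $\nu_A(x)=\|a(\cdot,x)\|$, and for a bounded function $N\ge0$ define
$$V(A,N)=\mathbb E[N\nu_A^2]=\operatorname{tr}(ANA^*).$$
Given $v\in\mathbb R^d$ and $n$ examples sampled from $\phi$, we estimate $Af$ by
$$\hat f(x)=x^\top v+\frac1n\sum_{j=1}^n a(x,X_j)\,\frac{Y_j-X_j^\top v}{\phi(X_j)}.\tag{2}$$
Write $s_v^2(x)=\mathbb E[(Y-X^\top v)^2\mid X=x]$, which equals $s_D^2(x)$ when $v=w_\star$.

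**Lemma 3.1.** *If $A$ is safe, then $\mathbb E\hat f=Af$ and $\mathbb E\,\mathcal E(\hat f)\le V(A,s_v^2/\phi)/n$.*

*Proof.* The mean is $Jv+A(f-Jv)=Af$. Each summand in Eq. (2) has second moment $V(A,s_v^2/\phi)$ in $H$. Hence $\mathbb E\|\hat f-f\|^2\le\|Af-f\|^2+V(A,s_v^2/\phi)/n$. Safety and Eq. (1) give the claim. ∎

The projection $\Pi$ is safe and has $\nu_\Pi(x)=|x|$. It gives the risk $\rho(\phi)=\mathbb E[s_D^2|X|^2/\phi]$ of Sabato and Munos. We now find the best safe operator.

For a regular $N$ and $t>0$, let
$$G_t=\frac1{N^2+t^2},\qquad \Gamma_t=\mathbb E[G_tXX^\top],\qquad U_t=\mathbb E[N^2G_tXX^\top].$$
With $h(u)=-\log(1-u)-u$, define
$$F(N)=\frac2\pi\int_0^\infty\operatorname{tr}h(U_t)\,dt=\frac2\pi\int_0^\infty\big(-\log\det(I-U_t)-\operatorname{tr}U_t\big)\,dt.\tag{3}$$
Since $h$ is increasing on $[0,1)$, $F$ is monotone in $N$. Also $F(cN)=cF(N)$ for $c>0$, and $F(1)=d$. The last identity follows from
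$$\int_0^\infty\log(1+c^2/t^2)\,dt=\pi c,\qquad \frac2\pi\int_0^\infty\frac{c\,dt}{c^2+t^2}=1.\tag{4}$$

Let $w_t(g)=\Gamma_t^{-1}\mathbb E[G_t\,g\,X]$ be the least squares fit to $g$ with weights $G_t$, and define
$$(A_Ng)(x)=\frac2\pi\int_0^\infty\frac{N(x)}{N(x)^2+t^2}\;x^\top w_t(g)\,dt.\tag{5}$$
The prediction at $x$ is an average of weighted fits, in which $t$ has a half-Cauchy distribution of scale $N(x)$. It therefore discounts the examples that are much noisier than $x$ itself.

**Theorem 3.2.** *Let $N$ be regular.*

1. *$A_N$ is safe. In fact $\|g-A_Ng\|=\|Pg\|$ for every $g\in H$.*
2. *$V(A_N,N)=F(N)$.*
3. *Every safe $A$ satisfies $V(A,N)\ge F(N)+V(A-A_N,N)$.*
4. *$F(N)<\mathbb E[N|X|^2]$, unless multiplication by $N$ maps linear functions to linear functions.*

*Proof.* In operator form, $A_N=\frac2\pi\int_0^\infty NG_tJ\Gamma_t^{-1}J^*G_t\,dt$. The integrand has rank at most $d$ and norm $O(1/(1+t^2))$, so $A_N$ is trace class. Let $M=I-A_N$ and $T=(PN^2P)^{1/2}$. Let $T^+$ be the inverse of $T$ on the range of $P$, extended by zero on linear functions.

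*Part 1.* Put $B_t=G_t-G_tJ\Gamma_t^{-1}J^*G_t$. This operator is self-adjoint and $J^*B_t=0$, so $B_t=PB_tP$. Since $PJ=0$, we also have $P(N^2+t^2)B_t=P$. Hence $B_t=(T^2+t^2)^{-1}P$. Applying Eq. (4) to $N$ and to $T$,
$$M=\frac2\pi\int_0^\infty NB_t\,dt=NT^+ .$$
Therefore $M^*M=T^+N^2T^+=P$.

*Part 2.* From $M^*M=P$ we get $A_N^*A_N=A_N+A_N^*-\Pi$, and so
$$V(A_N,N)=2\operatorname{tr}(NA_N)-\mathbb E[N|X|^2].$$
Let $\ell(t)=-\log\det(I-U_t)$. The matrix $I-U_t$ equals $t^2\Gamma_t$ and has derivative $2t\,\mathbb E[N^2G_t^2XX^\top]$. Thus
$$2\operatorname{tr}(NA_N)=\frac2\pi\int_0^\infty2\operatorname{tr}\big(\Gamma_t^{-1}\mathbb E[N^2G_t^2XX^\top]\big)dt=-\frac2\pi\int_0^\infty t\,\ell'(t)\,dt=\frac2\pi\int_0^\infty\ell(t)\,dt.$$
The boundary terms vanish because $\ell(t)=O(\log(1/t))$ at zero and $\ell(t)=O(t^{-2})$ at infinity. Finally, $\mathbb E[N|X|^2]=\frac2\pi\int_0^\infty\operatorname{tr}U_t\,dt$ by Eq. (4).

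*Part 3.* Let $Q=T-PNP$. Since $PN^2P\succeq(PNP)^2$, we have $Q\succeq0$. From $MT=NP$ and $MP=M$ we get $MQ=A_NNP$. In particular, $Q=M^*A_NNP$ is trace class.

Let $M'=I-A$. Then $A-A_N=(M-M')P$, so
$$\operatorname{tr}\big(A_NN(A-A_N)^*\big)=\operatorname{tr}\big(MQ(M-M')^*\big)=\operatorname{tr}Q-\operatorname{tr}(QM'^*M)\ge0,$$
because $\|M'^*M\|_{\rm op}\le1$. Expanding the quadratic form $V(\cdot,N)$ around $A_N$ gives the claim.

*Part 4.* Apply part 3 to $A=\Pi$. If $F(N)=V(\Pi,N)$, then $A_N=\Pi$, that is, $NT^+=P$. Then $NP=T$ is self-adjoint, so $N$ commutes with $\Pi$. ∎

For a regular profile $s$, we define the *improper risk* of $\phi$ and the *improper oracle risk* by
$$\tau(\phi)=F(s^2/\phi),\qquad\tau^\star=\inf_\phi\tau(\phi),$$
where the infimum is over weight functions.

The excess loss of an improper predictor can be negative, so a small expectation might conceal large fluctuations. This does happen for the Forster–Warmuth predictor (Mourtada et al., 2021). The next result, proved in Appendix A, shows that in high dimension the oracle bound does not rely on such cancellation.

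**Proposition 3.3.** *Let $N\ge s_v^2/\phi$ be regular. If Eq. (2) is used with $A=(1-d^{-1/2})A_N+d^{-1/2}\Pi$, then*
$$\mathbb E\max\{\mathcal E(\hat f),0\}\le\frac{F(N)+3\sqrt d\,\sup N}{n}.$$

Since $F(N)\ge d\inf N$, the extra term is negligible when $\sup N/\inf N\ll\sqrt d$.

## 4 Approaching the Improper Bound with Strata

The operator $A_N$ depends on the unknown noise. To learn it, we restrict the search to a finite-dimensional family.

Let $\mathcal S=\{S_1,\dots,S_K\}$ be a partition of the domain, with $p_i=\Pr[X\in S_i]>0$. Let $W\subseteq H$ be the space of functions that are linear on each stratum, and let $k=\dim W\le Kd$. Let $z(x)\in\mathbb R^k$ list an orthonormal basis of $W$ in which each function is supported on one stratum. Put $\Lambda=\mathbb E|z(X)|^4$. This number is finite and depends only on $D_X$ and $\mathcal S$.

We identify a $k\times k$ matrix $A$ with the kernel $z(x)^\top Az(x')$, so that $\nu_A(x)=|Az(x)|$. Since $W$ contains the linear functions, $\Pi$ is such a matrix. The safe matrices form the compact convex set given by $A\Pi=\Pi$ and $\|I_k-A\|_{\rm op}\le1$. For a bounded profile $s$, define
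$$\tau_{\mathcal S}(\phi)=\min_{A\text{ a safe matrix}}V(A,s^2/\phi),\qquad \tau^\star_{\mathcal S}=\inf_{\phi\text{ constant on strata}}\tau_{\mathcal S}(\phi).$$
Optimizing over $\phi$ by the Cauchy–Schwarz inequality gives
$$\tau^\star_{\mathcal S}=\min_{A\text{ a safe matrix}}\Big(\sum_ip_i\sqrt{\mathbb E[s^2|Az|^2\mid X\in S_i]}\Big)^2.$$
At $A=\Pi$, the expression being minimized is the stratified oracle risk $\rho^\star_{\mathcal S}$ of Sabato and Munos. Hence $\tau^\star_{\mathcal S}\le\rho^\star_{\mathcal S}$ for every partition. The following lemma is proved in Appendix B.

**Lemma 4.1.** *Let $s$ be regular, and let $\mathcal S_j$ be finite partitions whose largest diameters tend to zero. Then $\tau_{\mathcal S_j}(1)\to\tau(1)$, $\tau^\star_{\mathcal S_j}\to\tau^\star$ and $\rho^\star_{\mathcal S_j}\to\rho^\star$.*

## 5 Improper Active Learning for Regression

Algorithm 1 first computes a rough linear predictor. It then uses the residuals of this predictor to choose an operator and a weight function jointly. The remaining labels are spent on Eq. (2). Every candidate operator is safe, so an error in the second stage can only affect the variance term in Lemma 3.1.

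> **Algorithm 1: Improper Regression by Stratification**
>
> **Input:** label budget $m$, partition $\mathcal S$, and a mode (passive or active).
>
> 1. Set $\gamma=m^{-1/5}$ and $n=m^{4/5}$.
> 2. Draw $n$ labeled examples from $D$, and set $v=\frac1n\sum_jY_jX_j$.
> 3. Draw $n$ new labeled examples from $D$, and define
> $$\hat V(A,\phi)=\frac1n\sum_j\frac{|Az(X_j)|^2\,(Y_j-X_j^\top v)^2}{\phi(X_j)}.$$
> 4. Let $(\hat A,\hat\phi)$ minimize $\hat V$ over safe matrices $A$ and weight functions $\phi\ge\gamma$ that are constant on strata. In passive mode, allow only $\phi=1$.
> 5. Sample $m-2n$ examples from $\hat\phi$. Return the predictor $\hat f$ of Eq. (2), computed from these examples with $v$, $\hat A$ and $\hat\phi$.

Step 4 is a convex program, since $\hat V$ is a sum of quadratic-over-linear terms. The output is linear on each stratum.

**Theorem 5.1.** *Suppose that $\mathbb E[r^4\mid X]\le b^4$ and $|w_\star|\le b$, and let $m\ge\max\{4^5,3R^5\}$. Let $\tau$ denote $\tau^\star_{\mathcal S}$ in active mode and $\tau_{\mathcal S}(1)$ in passive mode, both computed for the profile $s_D$. Then Algorithm 1 uses $m$ labels, and*
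$$\mathbb E L(\hat f)-L_\star\le\frac{\tau}{m}+\frac{10\tau+32b^2\sqrt{k\Lambda}}{m^{6/5}}+\frac{32b^2kR^4}{m^{7/5}}.$$

The algorithm does not use $b$. The proof rests on two lemmas, both under the assumptions of the theorem. Write $V_v(A,\phi)=V(A,s_v^2/\phi)$, so that $\mathbb E[\hat V(A,\phi)\mid v]=V_v(A,\phi)$. Let $\Delta=|v-w_\star|$. Since $\mathbb EY^2=L_\star+|w_\star|^2\le2b^2$ and $n=\gamma^{-4}\ge2R^4$,
$$R^2\,\mathbb E\Delta^2\le\frac{R^4\,\mathbb EY^2}{n}\le2R^4b^2\gamma^4\le b^2.\tag{6}$$

**Lemma 5.2.** *Let $Z$ be the supremum of $|\hat V-V_v|$ over the pairs allowed in step 4. Then $\mathbb EZ\le16\gamma b^2\sqrt{k\Lambda}$.*

*Proof.* Condition on $v$. Let $C=\mathbb E[(Y-X^\top v)^2zz^\top]$, and let $\hat C$ be its empirical version on the second sample. For an allowed $\phi$ we have $z(x)/\sqrt{\phi(x)}=\Omega z(x)$, where $\Omega$ is a diagonal matrix of norm at most $\gamma^{-1/2}$. Safe matrices have norm at most $2$. Therefore
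$$|\hat V(A,\phi)-V_v(A,\phi)|=\big|\operatorname{tr}\big(A\Omega(\hat C-C)\Omega A^\top\big)\big|\le\frac{4\sqrt k}{\gamma}\|\hat C-C\|_F.$$
By Minkowski's inequality, $\mathbb E[(Y-X^\top v)^4\mid X,v]\le(b+R\Delta)^4$. Hence
$$\mathbb E\big[\|\hat C-C\|_F\mid v\big]\le(b+R\Delta)^2\sqrt{\Lambda/n}.$$
Finally $n^{-1/2}=\gamma^2$, and $\mathbb E(b+R\Delta)^2\le4b^2$ by Eq. (6). ∎

**Lemma 5.3.** $\ \mathbb E\hat V(\hat A,\hat\phi)\le\frac{1+\gamma}{1-\gamma}\,\tau+16kR^4b^2\gamma^2$.

*Proof.* Fix a pair $(A,\phi)$ from the definition of $\tau$, and let $\phi_0=(1-\gamma)\phi+\gamma$. The pair $(A,\phi_0)$ is allowed in step 4, so $\mathbb E\hat V(\hat A,\hat\phi)\le\mathbb EV_v(A,\phi_0)$. We have
$$(Y-X^\top v)^2\le(1+\gamma)r^2+\tfrac2\gamma R^2\Delta^2,\qquad \mathbb E|Az|^2=\|A\|_F^2\le4k.$$
It follows that
$$V_v(A,\phi_0)\le\frac{1+\gamma}{1-\gamma}V(A,s_D^2/\phi)+\frac{8kR^2\Delta^2}{\gamma^2}.$$
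Apply Eq. (6) and take the infimum over $(A,\phi)$. ∎

*Proof of Theorem 5.1.* Applying Lemma 3.1 conditionally on the first two samples,
$$\mathbb E\,\mathcal E(\hat f)\le\frac{\mathbb EV_v(\hat A,\hat\phi)}{m(1-2\gamma)}\le\frac{\mathbb E\hat V(\hat A,\hat\phi)+\mathbb EZ}{m(1-2\gamma)}.$$
Since $\gamma\le1/4$, we have $\frac1{1-2\gamma}\le2$ and $\frac{1+\gamma}{(1-\gamma)(1-2\gamma)}\le1+10\gamma$. Lemmas 5.2 and 5.3 now give the bound. ∎

If step 4 is restricted to $A=\Pi$, the output is linear. The same proof then applies with $\rho^\star_{\mathcal S}$ or $\rho(1)$ in place of $\tau$.

## 6 Optimality of the Improper Oracle Risk

Theorem 3.2 compares estimators of the form (2). We now show that no other learner does better. Fix $D_X$, a regular $s$, and $b\ge2\sup s$. Let $\mathcal D$ be the class of distributions with marginal $D_X$ that satisfy
$$s_D\le s,\qquad\mathbb E[r^4\mid X]\le b^4,\qquad|w_\star|\le b.$$

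**Theorem 6.1.** *For each of the four types of learner below, the limit*
$$\lim_{m\to\infty}\;m\cdot\inf_{\text{learners}}\;\sup_{D\in\mathcal D}\;\big(\mathbb EL(\hat f)-L_\star\big)$$
*exists and has the stated value.*

| | linear output | arbitrary output |
|---|---|---|
| passive | $\rho(1)=\mathbb E[s^2\lvert X\rvert^2]$ | $\tau(1)=F(s^2)$ |
| active | $\rho^\star=\mathbb E^2[s\lvert X\rvert]$ | $\tau^\star=\inf_\phi F(s^2/\phi)$ |

*Each value is attained by a learner that knows neither $s$ nor $b$.*

The left column is the familiar efficiency bound, and is included for comparison.

For the lower bounds we discretize the problem. Take a partition into $K$ cells of probabilities $p_i>0$ and diameters at most $\eta\in(0,1)$. Let $\bar x_i=(1-\eta)\mathbb E[X\mid X\in S_i]$, and let $\bar X=\bar x_i$ when $X\in S_i$. Let $\bar J$ be the $K\times d$ matrix with rows $\sqrt{p_i}\,\bar x_i^\top$, and let $\bar P=I-\bar J\bar J^\top$. By Jensen's inequality $\bar J^\top\bar J\preceq(1-\eta)^2I$, so $0\prec\bar P\preceq I$.

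Define $\bar U_t$ and $\bar F$ as in Eq. (3), with $\bar X\bar X^\top$ in place of $XX^\top$. We identify a positive function $N$ that is constant on cells with a diagonal $K\times K$ matrix. For $Q\succ0$, put
$$\Psi(Q,N)=\operatorname{tr}\big[(Q^{-1}+N^{-1})^{-1}\big]-\operatorname{tr}(\bar PQ)=\operatorname{tr}\big[N-N(Q+N)^{-1}N-\bar PQ\big].\tag{7}$$

**Lemma 6.2.** *If $0<N\le\bar N$ for a constant $\bar N$, then $\sup_{Q\succ0}\Psi(Q,N)\ge F(N)-\omega$. Here $\omega$ depends only on $(\eta,\bar N,R,d)$, and tends to zero with $\eta$.*

*Proof.* Let $T=(\bar P^{1/2}N^2\bar P^{1/2})^{1/2}$ and $Q=\bar P^{-1/2}T\bar P^{-1/2}-N$. Since $T^2\succeq(\bar P^{1/2}N\bar P^{1/2})^2$, we have $Q\succeq0$. The second form in Eq. (7) is continuous on the positive semidefinite cone, so we may evaluate it at this $Q$. We have
$$\operatorname{tr}[N(Q+N)^{-1}N]=\operatorname{tr}T,\qquad\operatorname{tr}(\bar PQ)=\operatorname{tr}T-\operatorname{tr}(\bar PN).$$
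Therefore $\Psi(Q,N)=2(\operatorname{tr}N-\operatorname{tr}T)-\operatorname{tr}(\bar J^\top N\bar J)$.

The matrix $T^2$ has the same eigenvalues as $N\bar PN=N^2-N\bar J\bar J^\top N$. By the matrix determinant lemma,
$$\det(T^2+t^2I)=\det(N^2+t^2I)\,\det(I-\bar U_t).$$
Applying Eq. (4) to the eigenvalues of $N$ and $T$ now gives $\Psi(Q,N)=\bar F(N)$.

It remains to compare $\bar F$ with $F$. Both $U_t$ and $\bar U_t$ lie between $0$ and $u_tI$, where $u_t=\bar N^2/(\bar N^2+t^2)$. They differ by at most $\delta=2R(1+R)\eta$ in operator norm. By Weyl's inequality,
$$|F(N)-\bar F(N)|\le\frac{2d}\pi\int_0^\infty\min\{h(u_t),\,\delta\,h'(u_t)\}\,dt=:\omega.$$
This tends to zero with $\eta$, by dominated convergence. ∎

*Proof of Theorem 6.1.* **Upper bounds.** Run Algorithm 1 with partitions whose diameters tend to zero so slowly that $k+\sqrt{k\Lambda}=o(m^{1/5})$. The stratified risks are monotone in the profile. All four upper bounds then follow from Theorem 5.1, the remark after its proof, and Lemma 4.1.

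**A Gaussian subfamily.** Fix $\gamma,\eta\in(0,1)$. Since $s$ is regular, we can choose the partition above, up to a null set, together with constants $\sigma_i$ such that
$$(1-\gamma)^2s^2\le\sigma_i^2\le(1-\gamma)s^2\quad\text{on }S_i.$$
For $\theta\in\mathbb R^K$, let $f_\theta=\sum_i\theta_i\mathbf 1_{S_i}/\sqrt{p_i}$. Under $D_\theta$, the label of $x\in S_i$ is Gaussian with mean $f_\theta(x)$ and variance $\sigma_i^2$.

The residual under $D_\theta$ is the Gaussian noise plus $(Pf_\theta)(X)$, and $\sup|Pf_\theta|\to0$ as $\theta\to0$. So there is a $c>0$ such that $D_\theta\in\mathcal D$ whenever $|\theta|\le c$. Moreover $\bar J^\top\theta=(1-\eta)w_\star(D_\theta)$, and thus
$$\|Pf_\theta\|^2=|\theta|^2-|w_\star(D_\theta)|^2\le\theta^\top\bar P\theta.$$

Fix a learner, and assume without loss of generality that it requests exactly $m$ labels. Let $f_{\tilde\theta}$ be the projection of its output onto the convex set $\{f_\theta:|\theta|\le c\}$. If $|\theta|\le c$, then Eq. (1) gives $\mathcal E(\hat f)\ge|\tilde\theta-\theta|^2-\theta^\top\bar P\theta$. If $|\theta|>c$, then $|\tilde\theta-\theta|\le2|\theta|$.

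Draw $\theta\sim\mathcal N(0,Q/m)$ for a fixed $Q\succ0$. Then
$$\Pr[|\theta|\le c]\cdot\sup_{D\in\mathcal D}\mathbb E\,\mathcal E(\hat f)\ \ge\ \mathbb E|\tilde\theta-\theta|^2-\frac{\operatorname{tr}(\bar PQ)}m-4\,\mathbb E\big[|\theta|^2\mathbf 1_{|\theta|>c}\big].\tag{8}$$
The probability on the left tends to one, and the last term is $o(1/m)$. Neither depends on the learner.

**The posterior.** Suppose the learner requests $mp_i\phi_i$ labels in $S_i$. The random vector $\phi$ lies in the simplex $\{\phi\ge0:\sum_ip_i\phi_i=1\}$. The learner's choices depend on $\theta$ only through earlier labels. Hence the posterior of $\theta$ is Gaussian, with covariance
$$\tfrac1m\big(Q^{-1}+\operatorname{diag}(\phi_i/\sigma_i^2)\big)^{-1}.$$
Put $N_\phi=\operatorname{diag}(\sigma_i^2/(\phi_i+\gamma))$. The posterior mean squared error of any estimate is at least the trace of the posterior covariance. So $m$ times the right side of Eq. (8) is at least $\mathbb E\Psi(Q,N_\phi)-o(1)$.

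By the two forms in Eq. (7), $\Psi(Q,N_\phi)$ is continuous, convex in $\phi$, and concave in $Q$. Since the simplex is compact, the minimax theorem (Sion, 1958) applies. For active learners, the lower limit in the theorem is therefore at least
$$\sup_Q\min_\phi\Psi(Q,N_\phi)=\min_\phi\sup_Q\Psi(Q,N_\phi)\ge\inf_\phi F(N_\phi)-\omega,$$
by Lemma 6.2 with $\bar N=\sup s^2/\gamma$. For passive learners $\mathbb E\phi=1$, so Jensen's inequality gives the lower bound $\sup_Q\Psi(Q,N_1)\ge F(N_1)-\omega$.

Now $\phi'=(\phi+\gamma)/(1+\gamma)$ is a weight function, and $\phi'=1$ when $\phi=1$. By monotonicity and homogeneity,
$$F(N_\phi)\ge\frac{(1-\gamma)^2}{1+\gamma}\,\tau(\phi').$$
Letting $\eta\to0$ and then $\gamma\to0$ proves the right column.

**Linear outputs.** Here $\mathcal E(\hat w)\ge|(1-\eta)\hat w-\bar J^\top\theta|^2$. Project $(1-\eta)\hat w$ onto the ball of radius $c$, and argue as in Eq. (8) with $Q=\operatorname{diag}(\sigma_i^2/\gamma)$. The posterior covariance of $\theta$ is then $N_\phi/m$. Up to $o(1)$, $m$ times the worst-case risk is at least the expectation of
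$$\operatorname{tr}(\bar J^\top N_\phi\bar J)=\sum_i\frac{p_i\sigma_i^2|\bar x_i|^2}{\phi_i+\gamma}.$$
For active learners this is at least $(\sum_ip_i\sigma_i|\bar x_i|)^2/(1+\gamma)$, by Cauchy–Schwarz. For passive learners its expectation is at least $\sum_ip_i\sigma_i^2|\bar x_i|^2/(1+\gamma)$, by Jensen. Let $\eta,\gamma\to0$. ∎

## 7 Improvement over Linear Predictors

The variance of the projection, $V(\Pi,N)=\mathbb E[N|X|^2]$, is an average of $N$. The variance of the best safe operator is controlled by an average of $\sqrt N$.

**Theorem 7.1.** *For every regular $N$, $\ F(N)\le\big\|\mathbb E[\sqrt N\,XX^\top]\big\|_F^2$.*

*Proof.* Write $h(u)=\sum_{j\ge2}u^j/j$, and let $c_j=\frac2\pi\int_0^\infty(1+t^2)^{-j}dt$. The identity $F(1)=d$ says that $\sum_{j\ge2}c_j/j=1$. Let $B_j=\mathbb E[N^{1/j}XX^\top]$. It suffices to show, for each $j\ge2$, that
$$\frac2\pi\int_0^\infty\operatorname{tr}U_t^j\,dt\le c_j\operatorname{tr}B_2^2.$$

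Define
$$\mathcal T(g)=B_j^{-1/2}\,\mathbb E[gN^{1/j}XX^\top]\,B_j^{-1/2},\qquad g_t=N^{-1/j}\frac{N^2}{N^2+t^2}.$$
Then $\mathcal T$ is positive, $\mathcal T(1)=I$, and $U_t=B_j^{1/2}\mathcal T(g_t)B_j^{1/2}$. The operator Jensen inequality gives $\mathcal T(g_t)\preceq\mathcal T(g_t^j)^{1/j}$. By monotonicity of eigenvalues and the Lieb–Thirring inequality,
$$\operatorname{tr}U_t^j\le\operatorname{tr}\big[(B_j^{1/2}\mathcal T(g_t^j)^{1/j}B_j^{1/2})^j\big]\le\operatorname{tr}\big(B_j^j\,\mathcal T(g_t^j)\big).$$
At every $x$ we have $\frac2\pi\int_0^\infty g_t(x)^j\,dt=c_j$. Hence $\frac2\pi\int_0^\infty\operatorname{tr}U_t^j\,dt\le c_j\operatorname{tr}B_j^j$.

Finally, the operator Jensen inequality for $g\mapsto\mathbb E[gXX^\top]$ gives $B_j\preceq B_2^{2/j}$, and so $\operatorname{tr}B_j^j\le\operatorname{tr}B_2^2$. ∎

Taking $N=s^2$ and bounding the Frobenius norm by the trace, we get for every marginal
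$$\tau(1)\le\mathbb E^2[s|X|^2]\le R^2\rho^\star.\tag{9}$$
So a passive improper learner is within a factor $R^2$ of the active oracle risk, *whatever the noise*. For linear outputs there is no such bound: the example below has $\rho(1)/\rho^\star\to1/p$ with $R$ fixed. On the sphere, the factor $R^2=d$ can be replaced by nearly $1$.

**Corollary 7.2.** *Let $X$ be uniform on the sphere of radius $\sqrt d$, and let $s$ be regular. Put $\kappa=\rho(1)/\rho^\star$ and $d'=d+4(\sqrt{\log\kappa}+\log\kappa)^2$. Then*
$$\rho(1)=d\|s\|_2^2,\qquad\rho^\star=d\|s\|_1^2,\qquad\tau(1)\le d'\|s\|_1^2,\qquad\tau^\star\le d'\|s\|_{2/3}^2.$$

The proof is in Appendix C. In particular, $\tau(1)\le(1+o(1))\rho^\star$ as $d\to\infty$, provided that the gain $\kappa$ from active learning is $e^{o(\sqrt d)}$.

**An example with exact constants.** Keep this marginal, with $d\ge2$. Let $S$ be a set of probability $p\in(0,1)$ that is invariant under permutations and sign changes of the coordinates. Then $\mathbb E[\mathbf 1_SXX^\top]=pI$. Let $s=1$ on $S$ and $s=\epsilon$ elsewhere, and put $\alpha=1-\sqrt{1-p}\in[p/2,p]$. We claim that as $\epsilon\to0$,
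$$\rho(1)\to dp,\qquad\rho^\star\to dp^2,\qquad\tau(1)\to d\alpha^2,\qquad\tau^\star\to dp\,\alpha^2.\tag{10}$$

The first two limits are immediate. For the third, $U_t\to\frac p{1+t^2}I$. By dominated convergence and Eq. (4),
$$\tau(1)\to\frac{2d}\pi\int_0^\infty\Big(\log\frac{1+t^2}{1-p+t^2}-\frac p{1+t^2}\Big)dt=d\big(2-2\sqrt{1-p}-p\big)=d\alpha^2.$$

For the fourth, take $\phi$ equal to $\epsilon$ off $S$ and constant on $S$. Then $s^2/\phi\to p\mathbf 1_S$, and the same computation gives $\limsup\tau^\star\le dp\alpha^2$.

Conversely, let $A$ be safe, and let $g_l(x)=x_l\mathbf 1_S(x)$ for $l\le d$. These functions are orthogonal, with $\|g_l\|^2=p$ and $\|Pg_l\|^2=p(1-p)$. Safety gives $\langle g_l,Ag_l\rangle\ge\|g_l\|^2-\|g_l\|\,\|Pg_l\|=p\alpha$. Summing over $l$,
$$dp\alpha\le\mathbb E\Big[\mathbf 1_S(X)\Big\langle a(\cdot,X),\sum_lX_lg_l\Big\rangle\Big]\le\sqrt{dp}\;\mathbb E[\mathbf 1_S\nu_A].$$
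Hence $V(A,s^2/\phi)\ge\mathbb E^2[s\nu_A]\ge dp\alpha^2$ for every $\phi$, which proves Eq. (10).

In the limit, $\rho^\star/\tau^\star\ge1/p$, so the improvement over the oracle risk is unbounded. Since $\|s\|_\beta^2\to p^{2/\beta}$ and $\kappa\to1/p$, the exponents in Corollary 7.2 cannot be lowered.

The example also shows where the gain comes from. Let $u_1$ and $u_0$ be the least squares fits on $S$ and off $S$. Only $u_1$ is hard to estimate. The best linear predictor uses $u_0+p(u_1-u_0)$ everywhere, so an error in $u_1$ is paid for on the whole domain. As $\epsilon\to0$, the rule in Eq. (5) uses $u_0$ off $S$ and $u_0+\alpha(u_1-u_0)$ on $S$. Its population loss is the same, but an error in $u_1$ is paid for only on $S$.

## 8 Discussion

The oracle risk $\rho^\star$ is the cost of estimating the best linear predictor. Predicting as well as that predictor costs $\tau^\star$, which can be arbitrarily smaller.

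Several questions remain. Our bounds hold in expectation, whereas those of Sabato and Munos hold with high probability. Proposition 3.3 controls the positive part of the excess loss for a known noise envelope, but we have not determined the optimal dependence on the confidence level. The minimax constants are limits for a fixed bounded marginal and a regular profile, and we do not claim that the remainder in Theorem 5.1 is optimal. Finally, our passive learner uses $D_X$, and it would be useful to know how many unlabeled examples it needs.

## A Proof of Proposition 3.3

Let $\gamma=d^{-1/2}$, $M=I-A_N$, and $M_\gamma=I-A=(1-\gamma)M+\gamma P$. Since $M^*M=P$,
$$M_\gamma^*M_\gamma=P-\gamma(1-\gamma)(P-M)^*(P-M).\tag{11}$$
Put
$$g=(P-M)f,\qquad e=\hat f-Af,\qquad\zeta=\langle M_\gamma f,e\rangle,\qquad\mu=\gamma(1-\gamma)\|g\|^2.$$
By Eqs. (1) and (11), $\mathcal E(\hat f)=\|e\|^2-2\zeta-\mu$. By convexity of $V(\cdot,N)$,
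$$n\,\mathbb E\|e\|^2\le V(A,N)\le F(N)+\gamma d\sup N.$$

The variable $\zeta$ is the centered average of the terms $(A^*M_\gamma f)(X_j)(Y_j-X_j^\top v)/\phi(X_j)$. Hence $n\,\mathbb E\zeta^2\le\|A^*M_\gamma f\|^2\sup N$. By Eq. (11),
$$A^*M_\gamma f=M_\gamma f-M_\gamma^*M_\gamma f=-(1-\gamma)g+\gamma(1-\gamma)(P-M)^*g.$$
This has norm at most $(1-\gamma)(1+2\gamma)\|g\|$.

If $\mu=0$, it follows that $\zeta=0$ almost surely, and we are done. Otherwise $-2\zeta-\mu\le\zeta^2/\mu$, so $\max\{\mathcal E(\hat f),0\}\le\|e\|^2+\zeta^2/\mu$. Moreover,
$$\frac{n\,\mathbb E\zeta^2}{\mu}\le\frac{(1-\gamma)(1+2\gamma)^2}{\gamma}\sup N\le\frac2\gamma\sup N.$$
The claim follows from $\gamma d+2/\gamma=3\sqrt d$. ∎

## B Proof of Lemma 4.1

Theorem 3.2 gives $\tau_{\mathcal S}(\phi)\ge\tau(\phi)$ for every partition, so the first two limits need only upper bounds.

Let $\Pi_j$ be the projection onto the space $W$ of the partition $\mathcal S_j$. A continuous function that vanishes near the origin can be written as $x^\top u(x)$ with $u$ continuous. On the ball of radius $R$, it is therefore approximated uniformly by functions that are linear on the cells of $\mathcal S_j$. Such continuous functions are dense in $H$, because $\Pr[X=0]=0$. Thus $\Pi_j\to I$ strongly. Likewise, the cell averages of any function in $H$ converge to it in $H$.

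Fix a weight function $\phi$. Let $A=A_{s^2/\phi}$ and $A_j=\Pi_jA\Pi_j$. The operator $A_j$ fixes linear functions, and
$$I-A_j=\Pi_j(I-A)\Pi_j+(I-\Pi_j)$$
is an orthogonal sum of contractions. So $A_j$ is a safe matrix.

Since $A$ is Hilbert–Schmidt, $\|A_j-A\|_F\to0$, and hence $\nu_{A_j}\to\nu_A$ in $H$. The cell averages $\phi_j$ of $\phi$ are weight functions, are bounded below by $\inf\phi$, and converge to $\phi$ in probability. It follows that
$$V(A_j,s^2/\phi_j)\to V(A,s^2/\phi)=\tau(\phi).$$
Taking $\phi=1$ gives the first limit, and taking the infimum over $\phi$ gives the second.

Finally, $\rho^\star_{\mathcal S_j}=\mathbb E^2[\sqrt{q_j}]$, where $q_j$ is the cell average of $s^2|X|^2$. Since $q_j\to s^2|X|^2$ in $H$, this tends to $\rho^\star$. ∎

## C Proof of Corollary 7.2

The two equalities follow from $|X|^2=d$. In particular, $\kappa=\mathbb E[s^2]/\mathbb E^2[s]$. We first show that every weight function $u$ with $\mathbb E[u^2]\le\kappa$ satisfies
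$$\|\mathbb E[uXX^\top]\|_F^2\le d'.\tag{12}$$

The matrix $\mathbb E[uXX^\top]$ has trace $d$. Write it as $I+c\,\Theta$, where $c\ge0$ and $\Theta$ is symmetric and traceless with $\|\Theta\|_F=1$. (If the matrix equals $I$, there is nothing to prove.) Its squared Frobenius norm is $d+c^2$, and $c=\mathbb E[u\,X^\top\Theta X]$.

Realize $X$ as $\sqrt d\,\xi/|\xi|$ for a standard Gaussian vector $\xi$. Then $\mathbb E[\xi^\top\Theta\xi\mid X]=X^\top\Theta X$. Let $\vartheta_i$ be the eigenvalues of $\Theta$. For $0<\lambda<1/2$, Jensen's inequality and $\sum_i\vartheta_i=0$ give
$$\log\mathbb Ee^{\lambda X^\top\Theta X}\le\log\mathbb Ee^{\lambda\xi^\top\Theta\xi}=\sum_i\Big(-\tfrac12\log(1-2\lambda\vartheta_i)-\lambda\vartheta_i\Big)\le\frac{\lambda^2}{1-2\lambda}.$$
Jensen's inequality under the measure $u\,dD_X$ gives $\mathbb E[ug]\le\mathbb E[u\log u]+\log\mathbb Ee^g$ for bounded $g$, and also $\mathbb E[u\log u]\le\log\mathbb E[u^2]$. Therefore
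$$c\le\inf_{0<\lambda<1/2}\Big(\frac{\log\kappa}\lambda+\frac\lambda{1-2\lambda}\Big)=2\sqrt{\log\kappa}+2\log\kappa,$$
which proves Eq. (12).

For the passive bound, apply Theorem 7.1 with $N=s^2$, and then Eq. (12) with $u=s/\mathbb E[s]$.

For the active bound, take $\phi=s^{2/3}/\mathbb E[s^{2/3}]$. Then $\sqrt{s^2/\phi}=\|s\|_{2/3}\,\phi$, so Theorem 7.1 gives
$$\tau^\star\le\|s\|_{2/3}^2\,\|\mathbb E[\phi XX^\top]\|_F^2.$$
The function $\beta\mapsto\log\mathbb E[s^\beta]$ is convex, so $\log\mathbb E[s^{2\beta}]-2\log\mathbb E[s^\beta]$ is nondecreasing for $\beta\ge0$. Comparing $\beta=2/3$ with $\beta=1$ gives $\mathbb E[\phi^2]\le\kappa$, and Eq. (12) applies with $u=\phi$. ∎
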